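\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\newcommand{\M}{{\mathcal M}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\V}{{\mathcal V}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\HH}{{\mathsf H}}
\newcommand{\TT}{{\mathsf T}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Limits of storage function bounds for the passivity radius of discrete-time systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\rho$ be the passivity radius of a strictly passive discrete-time model, for complex perturbations in the spectral norm. We show that a single quadratic storage function always certifies the radius $\rho^2/(1+\rho)$, and in the worst case only $(1+o(1))\rho^2$ as $\rho\to0$. A published identity between the certified and the true radius therefore fails. For normalized realizations the loss is at most the sharp factor $1+\sqrt2$. If the storage function may be a polynomial of degree $d$ in the perturbation, the worst-case certified radius is $\rho^{1+1/(\lfloor d/2\rfloor+1)}$, up to factors polynomial in the dimensions.
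\end{abstract}

\section{Introduction}
We study how much of the robustness of a passive system can be proved with storage functions. The systems have the form
\begin{equation}\label{sys}
x_{i+1}=Ax_i+Bu_i,\qquad y_i=Cx_i+Du_i,
\end{equation}
with $x_i\in\mathbb C^n$ and $u_i,y_i\in\mathbb C^m$, and the model $\M:=\{A,B,C,D\}$ is assumed to be strictly passive. Its \emph{passivity radius} $\rho$ is the spectral norm of the smallest complex perturbation of the coefficients that destroys this property \cite{OV05}. The radius depends on the realization. Mehrmann and Van Dooren \cite{MV20b} constructed normalized realizations for which it is large, following their continuous-time work \cite{MV20a}.

Their main tool is the $X$-passivity radius $\rho_\M(X)$ of \cite{BMV19}, the radius of the ball of perturbations on which one storage function $x^\HH Xx$ remains valid. Put $\rho_0:=\sup_X\rho_\M(X)$. The identity $\rho_0=\rho$ is stated in \cite{BMV19} for continuous time, in \cite[Lemma 4.2]{MV20b} for discrete time, and recently in \cite[Lemma 3.2]{BPV26} for descriptor systems. The argument in \cite{BMV19} gives only $\rho_0\le\rho$, because the perturbed models need not share a storage function.

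We show that the identity fails in discrete time, and we determine the size of the failure. Every strictly passive model satisfies
\[
\rho_0\ge\frac{\rho^2}{1+\rho},
\]
and this is asymptotically attained as $\rho\to0$, already for $n=m=2$. Normalized realizations satisfy $\rho_0\ge(\sqrt2-1)\rho$, with the best possible constant. We also settle the comparison between a realization and its normalization, which \cite[Appendix B]{MV20b} carries out only in the self-dual case.

A natural remedy for the loss is to let $X$ be a polynomial of degree $d$ in the perturbation. Our main result concerns the radius $\rho_d$ that can be certified in this way. We prove that
\[
\rho_d\ge\frac{\rho^{1+1/k}}{9(n+m)},\qquad k:=\lfloor d/2\rfloor+1,
\]
and that the exponent cannot be lowered, even for $m=1$ and at the price of any polynomial factor in $n$. In this sense the exponents for $d=0,1,2,3,4,\dots$ are $2,2,\frac32,\frac32,\frac43,\dots$. Moreover, to certify $\rho/20$, a degree of order $\log(1/\rho)$ is sufficient in every dimension and necessary in the worst case.

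That some gap can occur is to be expected from robust control. A common quadratic storage function corresponds to a constant scaling, whereas time-invariant perturbations allow frequency-dependent scalings \cite{PD93,PT95}. Such a scaling appears in the formula of Overton and Van Dooren \cite{OV05}, and in \cite{STPB09} it is used to build Lyapunov functions that are rational in the uncertainty. Bliman \cite{Bli04a,Bli04b} showed that polynomial dependence of sufficiently high degree loses nothing, which gives $\rho_d\to\rho$ for each fixed model. What we add are the bounds in terms of $\rho$, which involve no norms of the coefficients, and the examples that match them. We know of no earlier bounds of this kind.

Section~\ref{sec:prelim} collects the definitions. Section~\ref{sec:radius} treats a single storage function, and Section~\ref{sec:example} shows that the resulting bound is sharp. Normalized realizations are discussed in Section~\ref{sec:norm}. Polynomial certificates are constructed in Section~\ref{sec:poly}, and their limits are established in Section~\ref{sec:degree}.

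\section{Passive systems and their certificates}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $z$ always denotes a point of the unit circle. Let $n,m\ge1$, $\T(z):=C(zI-A)^{-1}B+D$ and $\Phi(z):=\T(z)+\T(z)^\HH$. The model is \emph{strictly passive} if $A$ is asymptotically stable and $\Phi(z)>0$ for all $z$. Set
\[
W(X,\M):=\begin{bmatrix}X-A^\HH XA&C^\HH-A^\HH XB\\ C-B^\HH XA&D+D^\HH-B^\HH XB\end{bmatrix},\quad
\widehat W(X,\M):=\begin{bmatrix}X^{-1}&A&B\\A^\HH&X&C^\HH\\B^\HH&C&D+D^\HH\end{bmatrix}.
\]
For $X>0$ the first matrix is a Schur complement of the second. A \emph{certificate} is a matrix $X>0$ with $W(X,\M)>0$, and one exists exactly when $\M$ is strictly passive. If $A$ is asymptotically stable, then $W(X,\M)>0$ already forces $X>0$. Following \cite{MV20b}, we call $\M$ \emph{normalized} if $W(I,\M)\ge0$. The \emph{dual} model is $\{A^\HH,C^\HH,B^\HH,D^\HH\}$.

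For $\Delta=\left[\begin{smallmatrix}\Delta_A&\Delta_B\\\Delta_C&\Delta_D\end{smallmatrix}\right]$, let $\M+\Delta$ be the perturbed model. For a strictly passive $\M$ and a certificate $X$, put
\begin{align*}
\rho&:=\inf\{\|\Delta\|\;|\;\M+\Delta\text{ is not strictly passive}\},\\
\rho_\M(X)&:=\inf\{\|\Delta\|\;|\;\det W(X,\M+\Delta)=0\}.
\end{align*}
We have $0<\rho\le1$, since $A+zI$ is not asymptotically stable for a suitable $z$.

\begin{definition}
The \emph{certified radius of degree $d$}, denoted by $\rho_d$ or $\rho_d(\M)$, is the supremum of all $r$ with the following property. There is a Hermitian matrix polynomial $X(\Delta)$, of total degree at most $d$ in the real and imaginary parts of the entries of $\Delta$, that is a certificate for $\M+\Delta$ whenever $\|\Delta\|\le r$.
\end{definition}
Clearly $\sup_X\rho_\M(X)=\rho_0\le\rho_1\le\dots\le\rho$.

\begin{remark}\label{rem:min}{\rm
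None of our bounds requires minimality. By translating the ball of perturbations one sees that $\rho$, $\rho_d$ and $\rho_\M(X)$ are $1$-Lipschitz functions of $\M$. Real minimal models are dense among real models. Hence every real example that satisfies strict inequalities between these quantities can be made minimal by a small perturbation. We will use this without further comment.}
\end{remark}

We need the strict forms of the S-lemma \cite[Section 2.6.3]{BEFB94} and of the Kalman--Yakubovich--Popov lemma \cite{Ran96,IH05}.
\begin{enumerate}
\item[(S)] Let $q_1,q_2$ be Hermitian forms on a finite-dimensional space, with $q_2$ positive somewhere. If $q_1>0$ at every nonzero vector where $q_2\ge0$, then $q_1-\lambda q_2$ is positive definite for some $\lambda\ge0$.
\item[(K)] Let $\mathbf A$ be asymptotically stable and write $\mathbf x^+:=\mathbf A\mathbf x+\mathbf B\mathbf u$. Suppose that the Hermitian form $q$ is positive at every nonzero $(\mathbf x,\mathbf u)$ for which $\mathbf x^+=z\mathbf x$ for some $z$. Then $q+\mathbf x^\HH\mathbf P\mathbf x-(\mathbf x^+)^\HH\mathbf P\mathbf x^+$ is positive definite for some Hermitian $\mathbf P$.
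\end{enumerate}

\section{The passivity radius and a single certificate}\label{sec:radius}
We replace the perturbation by a disturbance. For $v=(x,u)$ and $w=(w',w'')$ in $\mathbb C^n\times\mathbb C^m$, put
\[
x^+:=Ax+Bu+w',\qquad s:=2\Re\,u^\HH(Cx+Du+w''),\qquad \V_z:=\{(v,w)\;|\;x^+=zx\}.
\]
If $w=\Delta v$, then
\begin{equation}\label{diss}
v^\HH W(X,\M+\Delta)v=s+x^\HH Xx-(x^+)^\HH Xx^+.
\end{equation}
We call a pair $(a,b)$ of positive numbers \emph{admissible at $z$} if the form $s+\|w\|^2/a-b\|v\|^2$ is positive definite on $\V_z$. Minimizing over $w''$ shows that this is equivalent to the positive definiteness of
\begin{equation}\label{qz}
2\Re\,u^\HH(Cx+Du)+\|zx-Ax-Bu\|^2/a-b\|x\|^2-(a+b)\|u\|^2 .
\end{equation}
The next lemma puts the scaling arguments of \cite{OV05,PD93} and \cite[Theorem 4.3]{MV20b} in the form that we need.

\begin{lemma}\label{lem:pairs}
Let $\M$ be strictly passive, let $X$ be a certificate, and let $r>0$.
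\begin{enumerate}
\item $r<\rho$ if and only if every $z$ has an admissible pair with $ab=r^2$.
\item $r<\rho_\M(X)$ if and only if there are $a,b>0$ with $ab=r^2$ and
\begin{equation}\label{lmi}
\widehat W(X,\M)>\diag(aI_n,bI_n,(a+b)I_m).
\end{equation}
\item $r<\rho_0$ if and only if one pair with $ab=r^2$ is admissible at all $z$.
\item $(a,b)$ is admissible at $z$ if and only if $(b,a)$ is admissible at $\bar z$ for the dual model.
\end{enumerate}
\end{lemma}
\begin{proof}
Strict passivity and $W>0$ are open conditions. So $r<\rho$ and $r<\rho_\M(X)$ say that the respective condition holds on the closed ball $\|\Delta\|\le r$. As $\Delta$ ranges over this ball, $\Delta v$ ranges over all $w$ with $q_2:=r^2\|v\|^2-\|w\|^2\ge0$.

1. Let $r<\rho$, $v\ne0$, $\|\Delta\|\le r$ and $(v,\Delta v)\in\V_z$. Then $u\neq0$ because $A+\Delta_A$ is asymptotically stable, and $s>0$ because $\M+\Delta$ is strictly passive. By (S), some form $s-\lambda q_2$ is positive definite on $\V_z$. Testing with $v=0$, $w'=0$ gives $\lambda>0$, and we take $a=1/\lambda$, $b=\lambda r^2$. Conversely, admissibility gives $s>0$ for all such $v$ and $\Delta$. With $u=0$ this excludes eigenvalues of $A+\Delta_A$ on the unit circle, so stability persists on the whole ball. With $u\ne0$ it gives strict positive realness.

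2. By \eqref{diss} and the same use of (S), $r<\rho_\M(X)$ holds if and only if
\begin{equation}\label{full}
s+x^\HH Xx-(x^+)^\HH Xx^++\|w\|^2/a-b\|v\|^2
\end{equation}
is positive definite for a pair with $ab=r^2$. Write $-(x^+)^\HH Xx^+=\min_p(p^\HH X^{-1}p+2\Re\,p^\HH x^+)$ and minimize over $w$ instead of $p$. This gives \eqref{lmi}.

3. Restricting \eqref{full} to $\V_z$ gives one implication. For the other, (K) with input $(u,w)$ yields a Hermitian $X$ that makes \eqref{full} positive definite. Taking $w=0$ shows that this $X$ is a certificate.

4. The form \eqref{qz} and its counterpart for the dual model are the Schur complements of the blocks $-aI$ and $-bI$ in
\[
\begin{bmatrix}-aI&A-zI&B\\(A-zI)^\HH&-bI&C^\HH\\B^\HH&C&D+D^\HH-(a+b)I\end{bmatrix}.
\]
Each is positive definite exactly when this matrix has $n+m$ positive eigenvalues.
\end{proof}

Thus $\rho$ and $\rho_0$ differ by an exchange of quantifiers. The cost of this exchange is limited, because any two points of the unit circle are at distance at most $2$.

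\begin{theorem}\label{thm:static}
Every strictly passive model satisfies $\rho_0\ge\rho^2/(1+\rho)$.
\end{theorem}
\begin{proof}
Let $0<r<\rho$ and $\sigma:=r^2/(1+r)\le r/2$. Admissibility is an open condition in $z$, so finitely many admissible pairs with product $r^2$ serve the whole circle. Let $a_-$ and $a_+$ be the smallest and the largest of their first entries, and put $\kappa:=\sqrt{a_-a_+}/r$. By Lemma~\ref{lem:pairs} it suffices to show that $(\sigma\kappa,\sigma/\kappa)$ is admissible at every $z$.

Fix $z$ and a pair $(a,b)$ from the list that is admissible there. Passing to the dual exchanges $a$ with $b$ and $\kappa$ with $1/\kappa$. We may therefore assume that $a=r\kappa/t$ with $t\ge1$. Then $a_+=r^2\kappa^2/a_-\ge r\kappa t$. The case $v=0$ is trivial, so let $(v,w)\in\V_z$ with $\|v\|=1$ and $h:=\|w\|$. We must show that $-\kappa s<h^2/\sigma-\sigma$.

Let $z_+$ be a point at which $(a_+,r^2/a_+)$ is admissible. Adding $(z_+-z)x$ to $w'$ produces an element of $\V_{z_+}$ with the same $s$, whose disturbance has norm at most $h+2$. Admissibility at $z$ and at $z_+$ thus gives
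\[
-\kappa s<\frac{t(h^2-r^2)}{r},\qquad -\kappa s<\frac{(h+2)^2}{rt}.
\]
If $h\le r$, the first bound is at most $h^2/r-r\le h^2/\sigma-\sigma$. If $h>r$, put $c:=\sqrt{h^2-r^2}$. The geometric mean of the two bounds yields
\[
-\kappa s<\frac{ch}{r}+\frac{2c}{r}\le\frac{c^2+h^2}{2r}+\frac{c^2+r^2}{r^2}=\frac{h^2}{\sigma}-\frac r2\le\frac{h^2}{\sigma}-\sigma.\qedhere
\]
\end{proof}

\section{A second order example}\label{sec:example}
For $0<\delta\le1$ and $\gamma,K>0$, let $\E(\delta,\gamma,K)$ be the model with
\[
A=(1-\delta)\diag(1,-1),\quad B=K\diag(0,1),\quad C=K\diag(1,0),\quad D=\tfrac12\gamma K^2I_2 .
\]
It is strictly passive, since $\T=D$. For small $\delta$ its two modes require very different pairs, one near $z=1$ and the other near $z=-1$.

\begin{lemma}\label{lem:example}
The model $\E(\delta,\gamma,K)$ satisfies $\rho_0\le\gamma(\delta^2-\rho_0^2)$. If $0<r<\delta$ and
\begin{equation}\label{cond}
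r^2<\gamma^2(\delta^2-r^2)\big((2-\delta)^2-r^2\big),
\end{equation}
then $\rho>r$ for all sufficiently large $K$.
\end{lemma}
\begin{proof}
Let $ab=r^2$, $\psi_\pm(z):=|z\mp(1-\delta)|^2-r^2$ and $\gamma':=\gamma-(a+b)/K^2$. The model is a direct sum of two scalar models. For the first, the form \eqref{qz} has the matrix $\left[\begin{smallmatrix}\psi_+/a&K\\K&\gamma'K^2\end{smallmatrix}\right]$. The second is treated by duality. Hence $(a,b)$ is admissible at $z$ if and only if
\[
\gamma'>0,\qquad a<\gamma'\psi_+(z),\qquad b<\gamma'\psi_-(z).
\]
A pair that is admissible at both $1$ and $-1$ has $a,b<\gamma(\delta^2-r^2)$. Letting $r\uparrow\rho_0$ proves the first claim.

For the second claim, note that $\psi_\pm\ge\delta^2-r^2>0$ and take $a=r\sqrt{\psi_+/\psi_-}$, $b=r\sqrt{\psi_-/\psi_+}$. The conditions become $r<\gamma'\sqrt{\psi_+\psi_-}$. The product $\psi_+\psi_-$ is smallest at $z=\pm1$, and $\gamma'\to\gamma$ uniformly in $z$ as $K\to\infty$.
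\end{proof}

For instance, for $\E(10^{-2},\frac12,10)$ and $r=0.006$ these pairs have $\gamma'>0.48$ and $\sqrt{\psi_+\psi_-}>0.015$. This model has $\rho>6\cdot10^{-3}$, while $\rho_0\le5\cdot10^{-5}$.

\begin{theorem}\label{thm:sharp}
For every $c>1$ there are real, minimal, strictly passive models with $n=m=2$ and arbitrarily small $\rho$ such that $\rho_0<c\rho^2$.
\end{theorem}
\begin{proof}
Take $\gamma=\frac12$ and $\theta>0$ with $1/(2c)<\theta^2<\frac12$. Condition \eqref{cond} holds for $r=\theta\delta$ when $\delta$ is small. For large $K$ we obtain $\theta\delta<\rho\le\delta$ and $\rho_0\le\delta^2/2<c\rho^2$.
\end{proof}

\section{Normalized passive realizations}\label{sec:norm}
The quadratic loss cannot occur in a normalized realization.

\begin{theorem}\label{thm:norm}
Every normalized strictly passive model satisfies $\rho_0\ge(\sqrt2-1)\rho$. The constant cannot be increased, even for real minimal models with $n=m=2$.
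\end{theorem}
\begin{proof}
Let $0<r<\rho$ and $\sigma:=(\sqrt2-1)r$. We show that $(\sigma,\sigma)$ is admissible at every $z$. Let $(a,b)$ be admissible at $z$ with $ab=r^2$. The dual model is also normalized, since its matrix $\widehat W(I,\cdot)$ arises by a block permutation. So we may assume that $a\le r$.

Let $(v,w)\in\V_z$ with $\|v\|=1$ and $h:=\|w\|$. If $h\le r$, then $-s<(h^2-r^2)/a\le h^2/r-r\le h^2/\sigma-\sigma$. If $h>r$, we use
\[
0\le v^\HH W(I,\M)v=s+2\Re(\bar zx^\HH w'-u^\HH w'')-\|w'\|^2\le s+2h .
\]
Since $r$ is the positive root of $h^2-2\sigma h-\sigma^2$, we again get $-s\le2h<h^2/\sigma-\sigma$.

For sharpness take $\E(\delta,\gamma,K)$ with $\gamma=1/(2\delta(1-\delta))$. Then $\gamma(1-(1-\delta)^2)>1$, which is the condition for $W(I,\M)>0$. For fixed $\theta\in(0,1)$, small $\delta$ and large $K$, Lemma~\ref{lem:example} gives $\rho>\theta\delta$. It also shows that $\omega:=\rho_0/\delta$ satisfies $2(1-\delta)\omega\le1-\omega^2$. Hence $\omega\le\sqrt2-1+o(1)$ as $\delta\to0$, and we let $\theta\to1$.
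\end{proof}

A certificate $X=T^\HH T$ defines the normalized model $\M_T:=\{TAT^{-1},TB,CT^{-1},D\}$. In continuous time one has $\rho_{\M_T}(I)\ge\rho_\M(X)$ \cite[Theorem 3.7]{MV20a}. In discrete time this is shown in \cite[Appendix B]{MV20b} when $\M_T$ is self-dual. In general the inequality fails, although $\M_T$ retains the radius $\rho_\M(X)$ if one allows certificates other than $I$.

\begin{theorem}\label{thm:normalize}
For every certificate $X=T^\HH T$ of a strictly passive model $\M$,
\[
\rho_0(\M_T)\ge\rho_\M(X)\qquad\text{and}\qquad\rho_{\M_T}(I)\ge\rho_\M(X)^2 .
\]
For all $r\in(0,1)$ and $\varepsilon>0$ there is a real minimal example with $n=m=2$, $\rho_\M(X)>r$ and $\rho_{\M_T}(I)<r^2+\varepsilon$.
\end{theorem}
\begin{proof}
Let $0<r<\rho_\M(X)$ and $Y:=TT^\HH$. A congruence with $\diag(T,T^{-\HH},I)$ turns \eqref{lmi} into
\begin{equation}\label{lmiT}
\widehat W(I,\M_T)>\diag(aY,bY^{-1},(a+b)I),\qquad ab=r^2.
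\end{equation}
The diagonal blocks give $aY<I$ and $bY^{-1}<I$, hence $bY^{-1}>r^2I$ and $aY>r^2I$. Also $a+b\ge2r>2r^2$. So \eqref{lmi} holds for $\M_T$ with the certificate $I$ and the pair $(r^2,r^2)$, and $\rho_{\M_T}(I)>r^2$.

Now let $(v,w)$ with $v\neq0$ lie in the space $\V_z$ of $\M_T$, and evaluate \eqref{lmiT} at $(-zx,x,u)$. Since $aY+bY^{-1}\ge2rI$, we get
\[
2r\|v\|^2<s+2\Re(\bar zx^\HH w'-u^\HH w'')\le s+\|w\|^2/r+r\|v\|^2 .
\]
Thus $(r,r)$ is admissible at every $z$, and $\rho_0(\M_T)>r$.

For the example, choose $c\in(r,1)$ with $c^2<r^2+\varepsilon$. Take $\M=\E(1,\gamma,K)$ with $\gamma=c/(1-c^2)$, and $X=\diag(1/c,c)$. For $a=b=r$, condition \eqref{lmi} reduces to $c>r$ and $(1/c-r)(\gamma-2r/K^2)>1$, which holds for large $K$. With $T=X^{1/2}$ we have $\M_T=\E(1,1/(1-c^2),K\sqrt c)$. For this model and the certificate $I$, condition \eqref{lmi} forces $1-a>1-c^2$ and $1-b>1-c^2$. Hence $\rho_{\M_T}(I)\le c^2$.
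\end{proof}

\section{Polynomial certificates}\label{sec:poly}
We return to arbitrary realizations and let the certificate depend on the perturbation.

\begin{theorem}\label{thm:poly}
Let $\M$ be strictly passive, let $d\ge0$ and put $k:=\lfloor d/2\rfloor+1$.
\begin{enumerate}
\item $\rho_d\ge\rho^{1+1/k}/(9(n+m))$.
\item If $d\ge4\log_2(1/\rho)+8$, then $\rho_d\ge\rho/20$.
\end{enumerate}
\end{theorem}

Part 2 is proved in Appendix A. For part 1 we need two lemmas. Define
\[
R(z):=\diag((zI-A)^{-1},0_m),\quad G(z):=\begin{bmatrix}(zI-A)^{-1}B\\I_m\end{bmatrix},\quad H(z):=\begin{bmatrix}C(zI-A)^{-1}&I_m\end{bmatrix}.
\]
On $\V_z$ the variables $u$ and $w$ are free, and
\begin{equation}\label{param}
v=Gu+Rw,\qquad Cx+Du+w''=\T u+Hw,\qquad s=u^\HH\Phi u+2\Re\,u^\HH Hw .
\end{equation}
Let $\alpha(z):=\|\Phi^{-1/2}H\|$ and $\beta(z):=\|G\Phi^{-1/2}\|$, with maxima $\bar\alpha$ and $\bar\beta$ over the circle. If $(a,b)$ is admissible at $z$, the choices $u=0$, $w=0$ and $w=-aH^\HH u$ give $ab\|R\|^2<1$, $b\beta^2<1$ and $a\alpha^2<1$, respectively. Lemma~\ref{lem:pairs} and Theorem~\ref{thm:static} therefore imply
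\begin{equation}\label{ab}
\|R(z)\|\le1/\rho,\qquad\alpha(z)\beta(z)\le1/\rho,\qquad\bar\alpha\bar\beta\le1/\rho_0\le2/\rho^2 .
\end{equation}

\begin{lemma}\label{lem:mu}
Put $\mu_-:=\rho^4\bar\alpha^2/16$ and $\mu_+:=4\mu_-/\rho^2$. For every $z$ there is a $\mu\in[\mu_-,\mu_+]$ such that
\[
s\ge\mu\big(\|v\|^2-10\rho^{-2}\|w\|^2\big)\quad\text{on }\V_z .
\]
\end{lemma}
\begin{proof}
Let $\beta_1:=\max\{\beta(z),1/(\rho\bar\alpha)\}$ and $\mu:=1/(4\beta_1^2)$. By \eqref{ab}, $\mu\in[\mu_-,\mu_+]$ and $\alpha\beta_1\le1/\rho$. With $\phi:=u^\HH\Phi u$, \eqref{param} gives
\[
s\ge\tfrac12\phi-2\alpha^2\|w\|^2\ge\tfrac12\phi-8\mu\rho^{-2}\|w\|^2,\qquad
\mu\|v\|^2\le\tfrac12\phi+2\mu\rho^{-2}\|w\|^2 .
\]
Combining these inequalities proves the claim.
\end{proof}

Next we stack copies of the system multiplied by powers of the perturbation and apply (K), a device used in \cite{Bli04a}. The point here is that all copies share the same $\mu$, so that their inequalities telescope and the ratio $\mu_+/\mu_-$ enters only once. Let $N:=n+m$ and
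\[
\tau=\tau(\Delta):=20N\rho^{-2}\|\Delta\|_F^2 ,
\]
where $\|\cdot\|_F$ is the Frobenius norm.

\begin{lemma}\label{lem:lift}
Let $\ell\ge0$ and $c_0,\dots,c_\ell\in(\frac12,1]$. There is a Hermitian matrix polynomial $P(\Delta)$ of degree at most $2\ell$ such that, for all $\Delta$, all $v$ and $w=\Delta v$,
\[
\Big(\sum_{j=0}^\ell c_j\tau^j\Big)s+x^\HH P(\Delta)x-(x^+)^\HH P(\Delta)x^+\ge\big(\tfrac12\mu_--\mu_+\tau^{\ell+1}\big)\|v\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\chi:=\sqrt{20N}\rho^{-1}\mathrm{vec}(\Delta)$, so that $\|\chi\|^2=\tau$. The linear map $\mathrm{vec}(\Delta)\otimes v\mapsto\Delta v$ has norm $\sqrt N$, since its rows have disjoint supports and contain $N$ ones each. So there is a constant matrix $E$ with $E(\chi\otimes v)=\Delta v$ and $\|E\|^2=\rho^2/20$.

For $0\le j\le\ell$, let level $j$ consist of $N^{2j}$ copies of $\M$, with signals $v_j,w_j\in\mathbb C^{N^{2j}}\otimes\mathbb C^N$. Let $x_j,u_j$ be its state and input, and let $s_j$ be the sum of the forms $s$ of its copies. Connect the levels by $w_j=(I\otimes E)v_{j+1}$ for $j<\ell$. The resulting system has state $(x_0,\dots,x_\ell)$ and input $(u_0,\dots,u_\ell,w_\ell)$, and it does not depend on $\Delta$. Its state matrix is block triangular with diagonal blocks $I\otimes A$, and is thus asymptotically stable. Consider the form
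\[
q:=\sum_{j=0}^\ell c_js_j-\tfrac12\mu_-\|v_0\|^2+20\mu_+\rho^{-2}\|w_\ell\|^2 .
\]
If $x_j^+=zx_j$ for all $j$, then Lemma~\ref{lem:mu} applies to every copy. It gives $s_j\ge\mu(\|v_j\|^2-\frac12\|v_{j+1}\|^2)$ for $j<\ell$, and $s_\ell\ge\mu(\|v_\ell\|^2-10\rho^{-2}\|w_\ell\|^2)$. Hence
\[
q\ge\mu\sum_{j=0}^\ell(c_j-\tfrac12)\|v_j\|^2+10\mu\rho^{-2}\|w_\ell\|^2 ,
\]
which is positive unless all signals vanish. Let $\mathbf P$ be the matrix provided by (K).

In the resulting inequality substitute $v_j=\chi^{\otimes j}\otimes v$ and $w_j=\chi^{\otimes j}\otimes\Delta v$. These signals respect the connections, and they satisfy
\[
x_j^+=\chi^{\otimes j}\otimes x^+,\qquad s_j=\tau^js,\qquad20\rho^{-2}\|w_\ell\|^2\le\tau^{\ell+1}\|v\|^2 .
\]
The claim follows with $P(\Delta):=Z^\HH\mathbf PZ$, where $Z$ has the block rows $\chi^{\otimes j}\otimes I_n$, $0\le j\le\ell$.
\end{proof}

It remains to remove the weight in front of $s$.

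\begin{proof}[Proof of Theorem~\ref{thm:poly}, part 1]
The case $k=1$ follows from Theorem~\ref{thm:static}. Let $k\ge2$ and $\tau_0:=\rho^{2/k}/4$. Let $P_1$ be given by Lemma~\ref{lem:lift} for $\ell=k-1$ and the weights $(1-\tau_0,\dots,1-\tau_0,1)$. Let $P_2$ be given by it for $\ell=k-2$ and the weights $(1,\dots,1)$. The polynomial
\[
X(\Delta):=P_1(\Delta)+(\tau_0-\tau(\Delta))P_2(\Delta)
\]
has degree at most $2k-2\le d$.

Let $\|\Delta\|\le\rho^{1+1/k}/(9N)$. Since $\|\Delta\|_F^2\le N\|\Delta\|^2$, we have $\tau\le\frac{20}{81}\rho^{2/k}<\tau_0$. Add the inequality for $P_1$ to $\tau_0-\tau$ times that for $P_2$. The weight of $s$ becomes
\[
(1-\tau)\sum_{j=0}^{k-2}\tau^j+\tau^{k-1}=1 .
\]
By \eqref{diss},
\[
W(X(\Delta),\M+\Delta)\ge\big(\tfrac12\mu_--\mu_+\tau_0\tau^{k-1}\big)I\ge\mu_-\big(\tfrac12-4^{1-k}\big)I>0 .
\]
Finally $X(\Delta)>0$, because $\|\Delta\|<\rho$ makes $A+\Delta_A$ asymptotically stable.
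\end{proof}

\section{An example that requires a high degree}\label{sec:degree}
We now show that the exponent in Theorem~\ref{thm:poly} and the logarithmic degree cannot be improved. The example consists of a filter at the input, a chain of amplifiers and a filter at the output. The $k$ links between these parts are missing in the nominal model and are supplied by the perturbation. The filters have almost disjoint passbands, so closing the links hardly changes the transfer function. It does, however, greatly change the energy that can be extracted from one particular state, and this happens only when all $k$ links are closed.

\begin{theorem}\label{thm:lower}
Let $k,\nu\ge1$ be integers with $10k\nu\le2^\nu$. There is a real, minimal, strictly passive model with $m=1$ and $n\le10k\nu$ such that
\[
2^{-\nu-2}<\rho<n2^{-\nu}\qquad\text{and}\qquad\rho_{2k-1}<8\rho\,(n^4\rho)^{1/k}.
\]
\end{theorem}
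\begin{proof}
Put $g:=2^\nu$, $\ell:=2k+1$, $L:=\nu\ell+1$ and $n:=2L+2k$. Then $n\le10k\nu$ and $4\le L\le g/2$. Let
\[
F_\pm(\zeta):=2^{-\nu}(1\pm\zeta^\ell)^\nu ,
\]
and let $f_\pm\in\mathbb R^L$ list the coefficients of $1,\zeta,\dots,\zeta^{L-1}$ in $F_\pm$. The moduli of the entries of each vector sum to $1$. For $|\zeta|=1$ we have $|F_\pm|\le1$ and $|F_+F_-|=4^{-\nu}|1-\zeta^{2\ell}|^\nu\le1/g$.

Let $S$ be the nilpotent $L\times L$ shift with $Se_i=e_{i+1}$ for $i<L$. For $t\in\mathbb R^k$ consider the following system, whose state consists of $\xi,\eta\in\mathbb C^L$ and the scalars $p_1,q_1,\dots,p_k,q_k$:
\begin{align*}
\xi^+&=S\xi+e_1u,& p_1^+&=(g/L)f_-^\TT\xi,\\
q_j^+&=t_jp_j\quad(1\le j\le k),& p_{j+1}^+&=gq_j\quad(1\le j<k),\\
\eta^+&=S^\TT\eta+(g/L)f_+q_k,& y&=e_1^\TT\eta+u .
\end{align*}
Let $\M$ be the model for $t=0$. The displayed system is $\M+\Delta(t)$, where $\Delta(t)$ is linear in $t$ and $\|\Delta(t)\|=\max_j|t_j|$. By Remark~\ref{rem:min} it suffices to prove the inequalities for $\M$.

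\medskip\noindent\emph{The passivity radius.}
We have $\T=1$, and $A$ is a direct sum of nilpotent blocks acting on $(\xi,p_1)$, on the pairs $(q_j,p_{j+1})$, and on $(q_k,\eta)$. Now $\|(zI-S)^{-1}\|\le L$, and the entries of $f_\pm^\TT(zI-S)^{-1}$ have modulus at most $1$. So the resolvents of the first and last blocks have norm at most $L+g/\sqrt L$. Those of the other blocks have norm at most $1+g$. Hence $\|R\|\le2g$. With $\zeta=1/z$ we also have
\[
\|G\|^2=1+L+(g/L)^2|F_-(\zeta)|^2,\qquad\|H\|^2=1+L+(g/L)^2|F_+(\zeta)|^2 ,
\]
and therefore
\[
\|G\|\|H\|\le1+L+\frac{2g\sqrt{1+L}}{L}+\frac g{L^2}\le\Big(\frac58+\frac{\sqrt5}2+\frac1{16}\Big)g<2g .
\]
On the ball $\|\Delta\|\le1/(4g)$ we have $\|R\Delta\|\le\frac12$, so stability is preserved. By \eqref{param} the perturbed transfer function is $1+H\Delta(I-R\Delta)^{-1}G$, and the second term has modulus less than $1$. Thus $\rho>1/(4g)$. On the other hand, $R$ has an entry of modulus $g/L$ when $\zeta^\ell=-1$. So \eqref{ab} gives $\rho\le L/g<n/g$.

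\medskip\noindent\emph{The storage when a link is missing.}
Suppose that $X(\Delta)$ has degree at most $2k-1$ and is a certificate on the ball of radius $r>0$. For $t\in\{-r,0,r\}^k$, the function $V_t(x):=x^\HH X(\Delta(t))x$ satisfies
\begin{equation}\label{storage}
V_t\ge0,\qquad V_t(0)=0,\qquad V_t(x^+)\le V_t(x)+2\Re(\bar uy).
\end{equation}
Let $J:=\lceil\nu/2\rceil$, and let $x_*$ be the state with $\xi=e_{J\ell+1}$ and all other components zero.

Assume that some $t_j=0$. Start from the zero state and apply a unit impulse at time $0$. Then $\eta$ stays zero, so $y=u$. At time $i\in\{1,\dots,L\}$ we have $\xi=e_i$. The scalars $p_j$ and $q_j$ can be nonzero only at times congruent to $2j$ and $2j+1$ modulo $\ell$, respectively. None of the numbers $2,\dots,2k+1$ is congruent to $1$. Hence the state at time $J\ell+1$ is $x_*$, and \eqref{storage} gives
\begin{equation}\label{broken}
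0\le V_t(x_*)\le2 .
\end{equation}

\medskip\noindent\emph{The storage when all links are present.}
Assume that $|t_j|=r$ for all $j$, and start from $x_*$ with zero input. Up to a sign and a time shift, the output is the sequence of coefficients of
\[
\frac{g(gr)^k}{L^2}F_+(\zeta)F_*(\zeta),\qquad F_*(\zeta):=2^{-\nu}\sum_{i=J}^\nu\binom\nu i(-\zeta^\ell)^i .
\]
The product $F_+F_*$ has at most $2\nu$ nonzero coefficients, and
\[
|F_+(1)F_*(1)|=2^{-\nu}\binom{\nu-1}{J-1}\ge\frac1{2\nu}.
\]
So at some time the output takes a value $y_*$ with $|y_*|\ge h:=g(gr)^k/(4\nu^2L^2)$. At that time apply $u=-y_*/2$ instead of zero. Then $2\Re(\bar uy)=-|y_*|^2/2$, and \eqref{storage} gives
\begin{equation}\label{intact}
V_t(x_*)\ge h^2/2 .
\end{equation}

\medskip\noindent\emph{The degree.}
The function $t\mapsto V_t(x_*)$ is a polynomial of total degree at most $2k-1$. In each of its monomials some variable has exponent $0$ or $1$. The product of the second differences in all $k$ variables therefore annihilates it:
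\[
\sum_{t\in\{-r,0,r\}^k}\lambda(t_1)\cdots\lambda(t_k)\,V_t(x_*)=0,\qquad\lambda(\pm r):=\tfrac12,\quad\lambda(0):=-1 .
\]
The points without a zero coordinate have positive weights with sum $1$. The negative weights occur only at points with a zero coordinate, and their sum is $-2^{k-1}$. By \eqref{broken} and \eqref{intact} we get $h^2/2\le2^k$, so $h\le2^k$. Thus
\[
r\le\frac2g\Big(\frac{4\nu^2L^2}{g}\Big)^{1/k}.
\]
The same bound holds for $\rho_{2k-1}$. Since $1/g<4\rho$ and $\nu\le L\le n/2$, it is smaller than $8\rho(n^4\rho)^{1/k}$.
\end{proof}

\begin{corollary}\label{cor:sharp}
The following hold within the class of real, minimal, strictly passive models with $m=1$.
\begin{enumerate}
\item Fix $d\ge0$ and $\theta<1+1/(\lfloor d/2\rfloor+1)$. There are no constants $c,p>0$ such that $\rho_d\ge c\,n^{-p}\rho^\theta$ for all models.
\item Fix $\theta\in(0,1]$. There are models with arbitrarily small $\rho$ such that $\rho_d<\theta\rho$ for all
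\[
d\le\frac{\log_2(1/\rho)}{\log_2(8/\theta)}-4 .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
1. Take $k=\lfloor d/2\rfloor+1$, so that $d\le2k-1$, and let $\nu\to\infty$ in Theorem~\ref{thm:lower}. Then $n$ grows at most linearly in $\nu$, while $\rho$ decays exponentially.

2. Let $\lambda:=\log_2(8/\theta)\ge3$ and $k:=\lfloor\nu/(2\lambda)\rfloor$. For large $\nu$, Theorem~\ref{thm:lower} applies and $n^4\rho<n^52^{-\nu}\le2^{-\nu/2}\le2^{-k\lambda}$. Hence $\rho_{2k-1}<\theta\rho$. Moreover $2k-1\ge\nu/\lambda-3\ge\log_2(1/\rho)/\lambda-4$.
\end{proof}

\begin{remark}{\rm
For the explicit model in the proof of Theorem~\ref{thm:lower}, we used only \eqref{storage}, the polynomial dependence on $t$, and real perturbations of $k$ entries of $A$. The bound on $r$ therefore also applies to storage functions that are not quadratic in the state.}
\end{remark}

\section{Conclusion}
For strictly passive discrete-time models, the best $X$-passivity radius can be as small as the square of the passivity radius. Polynomial dependence on the perturbation improves the worst-case exponent to $1+1/(\lfloor d/2\rfloor+1)$, up to factors polynomial in the dimensions, and no fixed degree certifies a fixed fraction of the radius for all models. In a normalized realization a constant certificate loses at most the factor $1+\sqrt2$, which is a further argument for these realizations. The lower bound $\Xi$ of \cite{MV20b} on the optimal passivity radius relies only on $\rho_0\le\rho$ and remains valid.

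We do not know whether the factor $n+m$ in Theorem~\ref{thm:poly} can be removed. For fixed $k$, the order of the models in Theorem~\ref{thm:lower} grows like $\log(1/\rho)$, so for $d\ge1$ better exponents may hold at a fixed order.

\section*{Appendix A}
We prove part 2 of Theorem~\ref{thm:poly} by truncating the Taylor series of a regularized available storage, in the sense of Willems \cite{Wil72}.

Let $\|\Delta\|\le\rho/10$. By \eqref{param}, the matrices $R,G,H,\T$ of $\M+\Delta$ are
\[
R_\Delta=(I-R\Delta)^{-1}R,\quad G_\Delta=(I-R\Delta)^{-1}G,\quad H_\Delta=H(I-\Delta R)^{-1},\quad\T_\Delta=\T+H\Delta G_\Delta .
\]
Both inverses have norm at most $10/9$. Put $\beta_*:=2/(\rho^2\bar\alpha)$ and $\varepsilon:=1/(8\beta_*^2)=\rho^4\bar\alpha^2/32$. Then $\bar\beta\le\beta_*$ and $1/(\rho\beta_*)\le\bar\alpha/2$. Define
\[
V(x_0):=\sup\sum_{i\ge0}\big(\varepsilon\|x_i\|^2+\varepsilon\|u_i\|^2-2\Re\,u_i^\HH y_i\big),
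\]
where the supremum is over the trajectories of $\M+\Delta$ that start at $x_0$ and have a square summable input. Splitting off the first step shows that, for $w=\Delta v$,
\begin{equation}\label{bellman}
V(x)\ge\varepsilon\|v\|^2-s+V(x^+).
\end{equation}

Let $\hat u(z):=\sum_iu_iz^{-i}$ and $U:=[\,I_n\;\;0\,]^\TT$. Then $\hat v=G_\Delta\hat u+zR_\Delta Ux_0$ and $\hat y=\T_\Delta\hat u+zH_\Delta Ux_0$. The functions $f:=\Phi^{1/2}\hat u$ fill a closed subspace of $L^2$ of the circle with normalized measure. This subspace does not depend on $\Delta$, and we denote the orthogonal projection onto it by $\Pi$. By Parseval's identity the sum defining $V$ equals $x_0^\HH Qx_0+2\Re\langle f,\mathcal Lx_0\rangle-\langle f,\mathcal Ff\rangle$, where
\begin{gather*}
Q:=\varepsilon\int U^\HH R_\Delta^\HH R_\Delta U,\qquad
\mathcal L:=\Pi\,z\Phi^{-1/2}(\varepsilon G_\Delta^\HH R_\Delta-H_\Delta)U,\\
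\mathcal F:=\Pi\,\Phi^{-1/2}(\T_\Delta+\T_\Delta^\HH-\varepsilon G_\Delta^\HH G_\Delta)\Phi^{-1/2},
\end{gather*}
and $\mathcal F$ acts on the subspace. With $c:=\frac18(\frac{10}9)^2<0.16$, the bounds \eqref{ab} give
\[
\|\mathcal F-I\|\le\tfrac29+c<\tfrac12,\qquad\|\mathcal L\|\le\big(\tfrac{10}9+\tfrac c2\big)\bar\alpha<1.2\,\bar\alpha,\qquad\|Q\|\le\tfrac c4\bar\alpha^2 .
\]
Hence $V(x)=x^\HH Yx$ with $Y:=Q+\mathcal L^*\mathcal F^{-1}\mathcal L$, and $\|Y\|\le3\bar\alpha^2$.

Now let $\|\Delta\|\le\rho/20$. In the formulas for $Q$, $\mathcal L$, $\mathcal L^*$ and $\mathcal F$, replace $\Delta$ by $t\Delta$ and $\Delta^\HH$ by $t\Delta^\HH$, with a complex $t$. The same norm bounds hold for $|t|\le2$. So $Y$ becomes a holomorphic function of $t$ that is bounded by $3\bar\alpha^2$ on this disc. Expanding the inverses in Neumann series shows that the coefficient $Y_j(\Delta)$ of $t^j$ is a homogeneous polynomial of degree $j$ in the entries of $\Delta$ and $\Delta^\HH$. It is Hermitian, because $Y$ is Hermitian for real $t$. Cauchy's estimate gives $\|Y_j(\Delta)\|\le3\bar\alpha^22^{-j}$.

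Put $X(\Delta):=\sum_{j\le d}Y_j(\Delta)-\frac\varepsilon2I$. The omitted part of the series has norm at most $e:=3\bar\alpha^22^{-d}$. The assumption $2^{-d}\le\rho^4/256$ gives $e<\varepsilon/2$. By \eqref{diss} and \eqref{bellman},
\[
v^\HH W(X(\Delta),\M+\Delta)v\ge\varepsilon\|u\|^2+\big(\tfrac\varepsilon2-e\big)\big(\|x\|^2+\|x^+\|^2\big)>0\qquad(v\ne0).
\]
Since $A+\Delta_A$ is asymptotically stable, $X(\Delta)$ is a certificate. Thus $\rho_d\ge\rho/20$.\qed

\end{document}
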